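# Number of soft constraints needed to break delocalization in long-range Gaussian random models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delocalized phases of long-range random matrices are believed to survive the constraint imposed by a nonzero mean hopping. We ask how many constraints they survive if these may have any strength and may be tailored to the disorder realization. We treat the one-dimensional Rosenzweig–Porter and power-law banded models with real Gaussian entries and nonzero mean hopping. For both we find the smallest information dimension, averaged over all eigenstates, that $N^\beta$ constraints can produce as $N\to\infty$, with $\beta<1$. For Rosenzweig–Porter fluctuations $N^{-\tilde\gamma/2}$, $1<\tilde\gamma<2$, it equals $2-\tilde\gamma$ for $\beta<2-\tilde\gamma$ and zero for $\beta>2-\tilde\gamma$. For power-law fluctuations $|x-y|^{-\tilde a}$, $1/2<\tilde a<1$, it equals $\min[1,(1-\beta)/(2\tilde a-1)]$. For $\tilde\gamma\le1$ or $\tilde a\le1/2$ it stays equal to one. Soft constraints of vanishing strength suffice to approach these values, and the mean hopping does not affect them.

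## I. Introduction

Constraints can prevent a quantum system from thermalizing [1]. A hard constraint forbids part of the Hilbert space, while a soft one gives it a finite energy cost. Nosov and Khaymovich [2] modeled constraints by adding a mean value to the hopping in two random matrix ensembles: the Rosenzweig–Porter (RP) model [3] and the power-law random banded matrix (PLRBM) [4]. The mean hopping alone gives the Yuzbashyan–Shastry (YS) and Burin–Maksimov (BM) models, which have localized bulk states [5–7]. Nevertheless, Ref. [2] found that the delocalized phases of the mixtures are those of the uncorrelated ensembles.

Up to an energy shift, the YS hopping is a penalty on a single vector, the uniform state. It is one constraint, chosen without regard to the disorder. This suggests a quantitative question: *how many constraints does it take to break delocalization, if they are chosen in the most damaging way?*

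Earlier results concern deformations independent of the random hopping. The fractal RP phase was established by von Soosten and Warzel and by Benigni [8]. Cipolloni, Erdős and Henheik [9] extended the eigenvector bounds to essentially arbitrary deterministic deformations. Fan, Yang and Yin [10] bounded localization lengths in power-law matrices of large bandwidth. Kutlin and Khaymovich [11] argued that random hopping with a growing number of high-energy modes creates fractal states. These works do not control a perturbation that depends on the realization. Our question is closer in spirit to matrix rigidity [12], and to our knowledge it has not been asked for localization.

In this paper we answer it for both mixtures of Ref. [2], with real Gaussian entries and at the level of the mean information dimension. No set of constraints can lower this dimension until their number reaches, in exponent, the Thouless number [13] of the fluctuating hopping. Beyond that point the fractal RP states can be collapsed onto single sites. The power-law states can only be shrunk gradually, and no $N^\beta$ constraints with $\beta<1$ localize them.

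Section II defines the models and Sec. III states the results. Section IV compares spectral subspaces by matrix inversion at complex energy. Section V bounds the dimension from below, and Sec. VI constructs the constraints. The Appendices contain standard spectral bounds and the additional steps needed for the power-law mixture.

## II. Models

We consider real symmetric matrices on the sites $x,y=1,\dots,N$,

$$H_{xx}=\varepsilon_x,\qquad H_{xy}=j^0_{xy}+\tilde j_{xy}h_{xy}\quad(x\ne y).\tag{1}$$

The variables $\varepsilon_x$ and $h_{xy}=h_{yx}$ are independent centered Gaussians with variances $W^2$ and $1$, where $W>0$ is fixed. The two mixtures are

$$\begin{aligned}&\text{RP–YS:}&& j^0=N^{-\gamma_0/2},&&\tilde j=N^{-\tilde\gamma/2},&&\gamma_0\ge0,\ \ 0\le\tilde\gamma<2;\\ &\text{PLRBM–BM:}&& j^0_{xy}=|x-y|^{-a_0},&&\tilde j_{xy}=|x-y|^{-\tilde a},&&a_0\ge0,\ \ 0\le\tilde a<1.\end{aligned}\tag{2}$$

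A set of $r$ soft constraints is a penalty $V=\sum_{i\le r}U_i|g_i\rangle\langle g_i|$ with $U_i>0$. More generally we allow any Hermitian $V$ of rank at most $r$. This also covers hard constraints: if $Q$ projects onto a subspace of codimension $r$, then $QHQ-H$ has rank at most $2r$.

For an orthonormal eigenbasis $\psi_n$ of $H+V$, the mean information dimension is

$$D=\frac1{N\ln N}\sum_nS(\psi_n),\qquad S(\psi)=-\sum_x|\psi(x)|^2\ln|\psi(x)|^2 .\tag{3}$$

Let $D_-(\beta)$ and $D_+(\beta)$ be the infimum and supremum of $D$ over all $V$ of rank at most $N^\beta$ and all eigenbases. They are taken separately for each realization of $H$.

We write $\gamma=\tilde\gamma$ in the first mixture and $\gamma=2\tilde a$ in the second, and set

$$\Delta=N^{\max(0,(1-\gamma)/2)},\qquad R=\Delta\ln N,\qquad \theta=2\tilde a-1 .$$

The projection onto a set of sites $T$ is $1_T$, the spectral projection of $H$ onto an interval $I$ is $P_I$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Constants may depend on $W$ and on fixed exponents. The symbol $o(\cdot)$ refers to convergence in probability, *uniformly in $V$ and the eigenbasis*.

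Two standard facts are derived in Appendix A. First, with probability tending to one,

$$\|H\|\le N^2,\quad\text{and only }o(N)\text{ levels of }H\text{ lie outside }[-R,R].\tag{4}$$

By interlacing, the second statement also holds for $H+V$ when $\beta<1$. Second, consider any real symmetric matrix with independent entries whose diagonal entries have uniformly bounded densities. Its spectral projections satisfy

$$\mathbb E\,\mathrm{tr}(1_TP_I)\le C\mu,\qquad \mathbb E\,[\mathrm{tr}(1_TP_I)]^2\le C(\mu+\mu^2),\qquad \mu=|T||I|.\tag{5}$$

We also need a splitting of the fluctuations. Cut the chain into consecutive boxes $B$ of $L$ sites, the last possibly shorter. For RP–YS only $L=N$ is used. Put $t=\min(1,W/2)\,L^{-\gamma/2}$. On an enlarged probability space,

$$H=A+Z,\qquad H_L:=\sum_B1_BA1_B.\tag{6}$$

Here $Z$ is block diagonal, with independent Gaussian orthogonal blocks of off-diagonal variance $t^2$ and diagonal variance $2t^2$. The matrix $A$ is independent of $Z$ and has independent Gaussian entries, with diagonal variance at least $W^2/2$. Thus $H_L$ describes decoupled boxes and does not involve $Z$.

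## III. Intuitive guess and exact results

A perturbation of rank $r$ moves each level past at most $r$ others. One might therefore guess that $r\ll N$ constraints leave typical states unaffected. This is true for $\gamma\le1$, but it fails for $1<\gamma<2$, and differently in the two mixtures.

**Theorem 1.** *Fix $0\le\beta<1$ and parameters as in (2). As $N\to\infty$, in probability,*

$$\text{RP–YS:}\qquad D_-(\beta)\to\begin{cases}\min(1,2-\tilde\gamma),&\beta<2-\tilde\gamma,\\0,&\beta>2-\tilde\gamma,\end{cases}\tag{7a}$$

$$\text{PLRBM–BM:}\qquad D_-(\beta)\to\begin{cases}1,&\beta\le2-2\tilde a,\\ \dfrac{1-\beta}{2\tilde a-1},&\beta>2-2\tilde a.\end{cases}\tag{7b}$$

*The values in the second lines are approached, to any fixed accuracy, by real $V\ge0$ with $\|V\|\to0$ and with $H+V$ nondegenerate.*

In the fractal RP phase we also determine the whole range of attainable dimensions.

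**Theorem 2.** *For RP–YS with $1<\tilde\gamma<2$ and $0\le\beta<1$, we have $D_+(\beta)\to\max(2-\tilde\gamma,\beta)$ in probability. If $\beta>2-\tilde\gamma$, every $d\in[0,\beta)$ is the limit of $D$ for weak soft constraints as in Theorem 1. For $d=0$, all but $o(N)$ eigenstates can be given weight $1-o(1)$ on a single site.*

Thus $N^\beta$ constraints with $\beta<2-\tilde\gamma$ cannot change the fractal dimension in either direction. Taking $V=0$ gives the information dimensions of the delocalized phases predicted in Ref. [2].

The picture behind the proofs is as follows. With $r$ constraints one can rearrange the states almost freely inside energy windows of about $r$ levels, but can hardly mix different windows. For $\gamma>1$ these windows have width $r/N$. A wave packet can be made stationary only if its decay rate is below that width. In the RP model, every packet much smaller than a miniband decays at the same rate $N^{1-\tilde\gamma}$, which gives the jump in (7a). In the power-law model, a packet filling a box of length $L$ decays at the rate $L^{-\theta}$, and $L^{-\theta}=r/N$ gives (7b). Most of the work consists in showing that no other packet does better.

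## IV. Matrix inversion at complex energy

The matrix inversion trick [7] replaces a large hopping matrix by a bounded resolvent. At complex energy this requires no spectral gap. Write $G=(H-z)^{-1}$, $\eta=\mathrm{Im}\,z>0$ and $|G|=|H-z|^{-1}$.

**Lemma 1.** *For any Hermitian matrices $H$ and $\tilde H=H+X$,*

$$\eta\|\tilde G-G\|_2\le(\mathrm{rank}\,X)^{1/2},\tag{8a}$$

$$\eta\|\tilde G-G\|_2\le4\|Y\|_2,\qquad Y=|G|^{1/2}X|G|^{1/2}.\tag{8b}$$

*Proof.* The matrices $2\eta G-i$ and $2\eta\tilde G-i$ are unitary, so $\eta\|\tilde G-G\|\le1$. Also $\tilde G-G=-\tilde GXG$ has rank at most $\mathrm{rank}\,X$. This gives (8a).

For (8b) we use a Birman–Schwinger factorization, $H-z=|G|^{-1/2}\Phi|G|^{-1/2}$ with $\Phi$ unitary. Split $Y=Y_1+Y_2$ spectrally, with $Y_1$ carrying the eigenvalues of modulus above $1/2$. Then $\mathrm{rank}\,Y_1\le4\|Y\|_2^2$ and $\|Y_2\|\le1/2$. The resolvent $G_2$ of the Hermitian matrix $H+|G|^{-1/2}Y_2|G|^{-1/2}$ satisfies

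$$G_2-G=|G|^{1/2}\left[(\Phi+Y_2)^{-1}-\Phi^{-1}\right]|G|^{1/2}.$$

Hence $\eta\|G_2-G\|_2\le2\|Y\|_2$. By (8a), also $\eta\|\tilde G-G_2\|_2\le2\|Y\|_2$. ∎

Suppose both matrices are real, and $X$ is independent of $H$ with independent centered entries of variances $\sigma_{xy}^2$. Expanding $\mathrm{tr}(|G|X|G|X)$ and using $|G|_{xy}^2\le|G|_{xx}|G|_{yy}$ gives a form of the golden rule,

$$\mathbb E\|Y\|_2^2\le2\sum_{x,y}\sigma_{xy}^2\,\mathbb E\left[|G|_{xx}|G|_{yy}\right].\tag{9}$$

To compare eigenstates, cut the energy axis into *windows* $[s+jw,s+(j+1)w)$. Let $P_j$ and $\tilde P_j$ be the corresponding spectral projections of two Hermitian matrices, and let $O_{mn}$ be the squared overlaps of their eigenvectors. Define

$$d_w(H,\tilde H)^2=\int_0^w\frac{ds}{2Nw}\sum_j\|P_j-\tilde P_j\|_2^2=\frac1N\sum_{m,n}O_{mn}\min\left(1,\frac{|E_m-\tilde E_n|}w\right).\tag{10}$$

The two expressions agree because the minimum is the probability that a random shift $s$ separates the two levels. The first shows that $d_w$ obeys the triangle inequality. The second shows that it decreases with $w$.

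**Proposition 2.** *Let $H$ be one of the mixtures, and let $w=\Delta N^{b-1}$ with $b<1$.*

*(a) If $b>\beta$, then $d_w(H,H+V)=o(1)$ for $\mathrm{rank}\,V\le N^\beta$.*

*(b) For RP–YS with $1<\tilde\gamma<2$ and $b>2-\tilde\gamma$, we have $d_w(H,H_{\rm d})=o(1)$, where $H_{\rm d}=\mathrm{diag}(\varepsilon_x-j^0)$.*

*(c) For PLRBM–BM with $1/2<\tilde a<1$, $L\asymp N^\lambda$, $0<\lambda\le1$ and $b>1-\theta\lambda$, we have $d_w(H,H_L)=o(1)$.*

*Proof.* In the two eigenbases,

$$\eta^2\|\tilde G-G\|_2^2=\sum_{m,n}O_{mn}\frac{\eta^2(E_m-\tilde E_n)^2}{|E_m-z|^2|\tilde E_n-z|^2}.$$

The fraction is at least $1/6$ if $|E_m-\mathrm{Re}\,z|\le\eta/2$ and $|E_m-\tilde E_n|\ge\eta$. With $z_j=(j+i)\eta$, Eq. (4) therefore gives

$$d_w(H,\tilde H)^2\le\frac\eta w+o(1)+\frac6N\sum_{|j|\le R/\eta+1}\eta^2\|\tilde G(z_j)-G(z_j)\|_2^2.\tag{11}$$

Take $\eta=\Delta N^{b'-1}$ with $b'$ slightly below $b$. The sum has $O(N^{1-b'}\ln N)$ terms. It thus suffices to bound each term, or its expectation, by $CN^{b_0}\ln^2N$ for a fixed $b_0<b$.

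In (a), each term is at most $N^\beta$ by (8a). In (b), $H-H_{\rm d}$ is a rank-one matrix plus the fluctuating hopping. For the resolvent of $H_{\rm d}$, the entries $|G|_{xx}$ are independent and have mean $O(\ln N)$. Equations (8) and (9) then give $b_0=2-\tilde\gamma$. For (c), Appendix B gives $b_0=1-\theta\lambda$. ∎

## V. Eigenstates of the constrained model

By Proposition 2(a), most constrained eigenstates lie almost entirely in narrow spectral subspaces of $H$. We now show that such a subspace contains no concentrated vector at all, so that the dependence of $V$ on $H$ does not matter. As in work on no-gaps delocalization [14], we need a failure probability small enough for a union bound over supports.

**Lemma 3.** *Let $H=A+Z$, with $A$ a fixed real symmetric matrix and $Z$ as in (6), where $t\ge N^{-2}$ and $N\ge3$. Fix an interval $I$ and a real subspace $\mathcal U=\bigoplus_B\mathcal U_B$, with $\mathcal U_B$ supported in $B$. Let $u=\dim\mathcal U\ge1$ and $k\ge400u\ln N$. Outside an event of probability $e^{-k/64}$, the following holds. If $\|H\|\le N^2$, and $\mathrm{tr}(1_BP_I)\ge k$ whenever $\mathcal U_B\neq0$, then the projection $P_{\mathcal U}$ onto $\mathcal U$ satisfies*

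$$\|P_{\mathcal U}P_I\|^2\le\frac{128\,|I|^2}{t^2k}.\tag{12}$$

*Proof.* The law of $Z$ is invariant under rotations inside each box. We may therefore assume that $\mathcal U$ is spanned by a set of sites $T$. Put $\eta=|I|$ and let $z$ be the center of $I$ plus $i\eta$. Then $P_I\le2\eta\,\mathrm{Im}\,G$.

Let $G^{(T)}$ be the resolvent with the sites $T$ deleted, extended by zero. The matrix $M=\eta\,\mathrm{Im}\,G^{(T)}$ is real, and $0\le M\le1$. Since $\eta(G-G^{(T)})$ has rank at most $u$ and norm at most $2$, the hypothesis implies

$$\mathrm{tr}(1_BM)\ge k/2-2u\ge k/4\quad\text{for each }B\text{ meeting }T.\tag{13}$$

Condition on $H_{T^cT^c}$, which determines $M$, and suppose (13) holds. The block $\Xi=H_{T^cT}$ is independent of this conditioning.

For a real unit vector $v$ on $T$, the vector $\xi=M^{1/2}\Xi v/t$ is Gaussian with covariance

$$\Lambda=\sum_B\|1_Bv\|^2\,M^{1/2}1_BM^{1/2}.$$

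Here $0\le\Lambda\le1$ and $\mathrm{tr}\,\Lambda\ge k/4$. Whatever the mean of $\xi$,

$$\mathbb E\,e^{-\|\xi\|^2/2}\le\det(1+\Lambda)^{-1/2}\le e^{-k/16}.$$

Hence $\|\xi\|\le\sqrt k/4$ has probability at most $e^{-k/32}$.

Apply this to an $N^{-5}$-net of the unit sphere, which has at most $(3N^5)^u\le e^{k/64}$ points. Outside an event of probability $e^{-k/64}$, the bound $\|\Xi\|\le N^2$ then gives $\|M^{1/2}\Xi v\|\ge t\sqrt k/8$ for every unit $v$. That is, $\Xi^{\mathsf T}M\Xi\ge t^2k/64$.

By the Schur complement formula, $G_{TT}$ is the inverse of $H_{TT}-z-\Xi^{\mathsf T}G^{(T)}\Xi$. The imaginary part of this matrix is at most $-t^2k/(64\eta)$. Thus $\|G_{TT}\|\le64\eta/(t^2k)$, and (12) follows from $P_I\le2\eta\,\mathrm{Im}\,G$. ∎

The shift $s$ of the windows may depend on $V$, so we enlarge windows to deterministic intervals. An *$\eta$-interval* is an interval $[j\eta,(j+2)\eta]$ that meets $[-R,R]$. There are $O(R/\eta)$ of them, and each window of width $\eta$ meeting $[-R,R]$ lies in one. In the lower bounds we discard the $o(N)$ eigenstates of $H+V$ with energies outside $[-R,R]$.

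Suppose orthonormal vectors $\psi_n$ are assigned intervals $I(n)$, and each interval is assigned a set of sites $F_I$. Bessel's inequality gives

$$\sum_n\|1_{F_{I(n)}}\psi_n\|^2\le2\sum_n\|(1-P_{I(n)})\psi_n\|^2+2\sum_I\mathrm{tr}(1_{F_I}P_I).\tag{14}$$

*Lower bound in (7a), and in (7b) for $\tilde a\le1/2$.* Put $D_0=\min(1,2-\gamma)$ and use a single box, $L=N$. Then $\Delta^2/(Nt)^2\asymp N^{-D_0}$. Choose $\beta<b<D_0$ and a small $\kappa>0$, and set

$$\eta=\Delta N^{b-1},\qquad k=N^{b-\kappa},\qquad m=N^{b-2\kappa}.$$

Proposition 2(a) assigns $\eta$-intervals to the eigenstates so that $\sum_n\|(1-P_{I(n)})\psi_n\|^2=o(N)$. The intervals with fewer than $k$ levels have total trace $O(kR/\eta)=o(N)$. By (14), with $F_I$ the whole chain for these intervals and empty otherwise, only $o(N)$ states are assigned to them.

Apply Lemma 3 to all $\eta$-intervals and all sets $T$ of at most $m$ sites. The union bound is valid because $m\ln N\ll k$. For all intervals with at least $k$ levels we obtain

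$$\|1_TP_I\|^2\le CN^{b+\kappa-D_0}\to0 .$$

The set $T_n=\{x:|\psi_n(x)|^2>1/m\}$ has fewer than $m$ sites. Therefore $\sum_n\|1_{T_n}\psi_n\|^2=o(N)$, and $D\ge b-2\kappa-o(1)$. Letting $\kappa\to0$ and then $b\to D_0$ gives $D_-(\beta)\ge D_0-o(1)$. ∎

For $1/2<\tilde a<1$ this argument gives only $2-2\tilde a$. The sharp bound needs a sequence of length scales and is proved in Appendix C.

*Upper bound on $D_+$.* Consider RP–YS with $1<\tilde\gamma<2$. Let $\max(\beta,2-\tilde\gamma)<b<1$ and $w=N^{b-1}$. Proposition 2(a,b) gives $d_w(H+V,H_{\rm d})=o(1)$. For a suitable shift, $\psi_n$ therefore has average weight $1-o(1)$ on the sites whose bare energies lie in its own window.

By Chernoff's bound, with probability tending to one no interval of length $w$ contains more than $N^{b+\kappa}$ bare energies. A state with weight $p$ outside a set of $k$ sites has $S\le\ln k+p\ln N+\ln2$. Hence $D_+(\beta)\le\max(\beta,2-\tilde\gamma)+o(1)$. Together with the trivial bound $D\le1$, this completes the first line of (7a). ∎

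## VI. Construction of the constraints

We now show that any rearrangement inside windows of $k$ levels can be nearly realized with little more than $k$ constraints. The same constraints serve many windows at once.

**Lemma 4.** *Let $H$ be any real symmetric matrix with spectrum in $M$ consecutive windows of width $w$, each containing at most $k$ levels. Let $\varphi_n$ be a real orthonormal basis, with each $\varphi_n$ in the range of some $P_j$. For that $j$, choose any energy $e_n$ in window $j+1$. For each integer $q\ge10$ there are a real $V\ge0$ and an orthogonal $U$ such that*

$$(H+V)U\varphi_n=e_nU\varphi_n,\quad \mathrm{rank}\,V\le qk,\quad\|U-1\|\le\frac{6\pi}q,\quad\|V\|\le4w\left\lceil\frac Mq\right\rceil .$$

*Proof.* Shift and rescale so that $s=0$ and $w=1$. We treat each residue class $j\equiv c\pmod q$ separately and take the direct sum at the end. Label the blocks of one class by integers $a=(j-c)/q$, and let $\mathcal N$ act as $a$ on block $a$. Put $H^\sharp=\sum_ne_n|\varphi_n\rangle\langle\varphi_n|$. Then

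$$X=H^\sharp-H,\quad 0\le X\le2,\qquad H^\sharp+H=2q\mathcal N+2c+2+\zeta,\quad\|\zeta\|\le1,$$

with $X$ and $\zeta$ block diagonal.

Let $K$ be real antisymmetric, with zero diagonal blocks and $\|K\|\le1$. The matrix $U=(1-K)^{-1}(1+K)$ is orthogonal. Multiplying out gives

$$\begin{aligned}V&:=UH^\sharp U^{\mathsf T}-H=(1-K)^{-1}Q(1+K)^{-1},\\ Q&=X+K^{\mathsf T}XK+2q[K,\mathcal N]+[K,\zeta].\end{aligned}\tag{15}$$

The block-diagonal part of $Q$ is $\Theta=X+\mathrm{diag}(K^{\mathsf T}XK)$, and $0\le\Theta\le4$.

Choose isometries $\iota_a$ from the blocks into $\mathbb R^k$, and let $\Omega$ have blocks $\iota_a^{\mathsf T}\iota_{a'}$. Then $\Omega\ge0$ has rank at most $k$, norm at most $\lceil M/q\rceil$, and identity diagonal blocks. We seek $K$ such that $Q=\Theta^{1/2}\Omega\Theta^{1/2}$. The diagonal blocks agree automatically. The others agree if

$$K=\frac1{2q}\mathcal D\left(\Theta^{1/2}\Omega\Theta^{1/2}-K^{\mathsf T}XK-[K,\zeta]\right),\tag{16}$$

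where $\mathcal D(F)_{aa'}=F_{aa'}/(a'-a)$ for $a\neq a'$ and $\mathcal D(F)_{aa}=0$.

As in Toeplitz's proof of Hilbert's inequality, write

$$\mathcal D(F)=\frac i{2\pi}\int_0^{2\pi}(\pi-\tau)\,e^{i\tau\mathcal N}Fe^{-i\tau\mathcal N}d\tau .$$

This gives $\|\mathcal D(F)\|\le\frac\pi2\|F\|$ in general. For $F\ge0$ it also places $-i\mathcal D(F)$ between $\pm\pi\,\mathrm{diag}F$, however many blocks there are.

The right side of (16) thus has norm at most $(4\pi+\pi+\pi)/(2q)=3\pi/q<1$. It is real antisymmetric, has zero diagonal blocks, and is continuous in $K$. Brouwer's theorem gives a solution with $\|K\|\le3\pi/q$. The claims follow from (15), $\|(1\pm K)^{-1}\|\le1$ and $U-1=2(1-K)^{-1}K$. ∎

**Corollary 5.** *Let $H$ be one of the mixtures with $\gamma>1$, and let $w=N^{b-1}$ with $0<b<\beta<1$. Suppose $\tilde H$ is real symmetric and $d_w(H,\tilde H)=o(1)$. Choose a shift with $\sum_j\|P_j-\tilde P_j\|_2^2=o(N)$. Let $\chi_n$ be a real orthonormal basis, with each vector in the range of some $\tilde P_j$. Then there is a real $V\ge0$ with $\mathrm{rank}\,V\le N^\beta$ and $\|V\|\to0$, such that $H+V$ is nondegenerate and*

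$$\sum_n\|\psi_n-\chi_n\|^2=o(N),\qquad D=\frac1{N\ln N}\sum_nS(\chi_n)+o(1).\tag{17}$$

*Proof.* We first move the $\chi_n$ into the windows of $H$. Since $|\mathrm{rank}P_j-\mathrm{rank}\tilde P_j|\le\|P_j-\tilde P_j\|_2^2$, discarding $o(N)$ vectors leaves at most $\mathrm{rank}P_j$ of them in window $j$. Restrict $P_j$ to their span, and let $\sigma_i\le1$ be its singular values. Its polar factor, extended to an isometry, maps them to orthonormal vectors $\varphi_n$ in the range of $P_j$. In this window,

$$\sum\|\varphi_n-\chi_n\|^2=2\sum(1-\sigma_i)\le2\sum(1-\sigma_i^2)\le2\|P_j-\tilde P_j\|_2^2 .$$

Complete the $\varphi_n$ to a basis of each window.

Choose $\kappa>0$ with $b+2\kappa<\beta$, and put $k=\lceil N^{b+\kappa}\rceil$ and $q=\lceil N^\kappa\rceil$. By (5), the $w$-intervals with more than $k$ levels contain $O(N^{1-\kappa}R)$ levels in expectation. Apply Lemma 4 on the span of the windows that meet $[-R,R]$ and have at most $k$ levels. Leave the other $o(N)$ eigenstates unchanged.

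Then $\|V\|=O(RN^{-\kappa}+w)$. Since $H$ is almost surely nondegenerate, the $e_n$ can be chosen so that $H+V$ is too. This proves the first part of (17). The second follows from $|S(\psi)-S(\chi)|\le\|\psi-\chi\|\ln N+\ln2$ for unit vectors, a consequence of the Fannes–Audenaert inequality [15]. ∎

*Second line of (7a), and Theorem 2.* Let $2-\tilde\gamma<b<\beta$ and take $\tilde H=H_{\rm d}$, using Proposition 2(b). Choosing the site basis for $\chi_n$ gives single-site localization and $D\to0$.

For $0<d<\beta$, take also $b>d$. Divide the sites of each window into groups of $2^p\asymp N^d$ sites, and use a Hadamard basis in each group. Only $O(N^dR/w)+o(N)=o(N)$ sites are left over, so $D\to d$. With Sec. V, this proves (7a) and Theorem 2. ∎

*Upper bound in the second line of (7b).* Choose $(1-\beta)/\theta<\lambda<1$, $L\asymp N^\lambda$ and $1-\theta\lambda<b<\beta$. By Proposition 2(c) we may take $\tilde H=H_L$. Let $\chi_n$ be eigenvectors of its blocks. Each is supported on at most $L$ sites, so $D\le\lambda+o(1)$. ∎

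## VII. Conclusion and discussions

In both Gaussian mixtures, the number of constraints that delocalization withstands is set by the fluctuating hopping alone. This supports the conclusion of Ref. [2] and shows where it ends. The threshold is $N^{2-\tilde\gamma}$ in the fractal RP phase and $N^{2-2\tilde a}$ in the power-law model with $1/2<\tilde a<1$.

Equation (7b) also separates two regimes that have the same dimension $D=1$ without constraints. For $\tilde a\le1/2$ no $\beta<1$ lowers the dimension, while for $\tilde a>1/2$ some $\beta<1$ does. This gives a precise distinction between the fully ergodic regime and the intermediate, weakly ergodic one [7,16].

The localizing constraints must depend on the realization. If $V$ is real, bounded in norm and independent of $H$, it can be absorbed into $A$. The argument of Sec. V then gives $D\ge\min(1,2-\gamma)-o(1)$, whatever the rank of $V$.

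We have not treated the point $\beta=2-\tilde\gamma$ in (7a), non-Gaussian hopping, or the dimensions $D_q$ with $q\ne1$. It would also be interesting to know whether the Thouless number plays the same role in interacting systems.

## Appendix A: Spectral bounds

In both mixtures, the mean hopping matrix plus twice the identity is a Toeplitz matrix built from a nonnegative, nonincreasing, convex sequence. By Pólya's criterion it is positive semidefinite. The mean hopping therefore has trace norm at most $4N$.

The rest of $H$ has expected squared Hilbert–Schmidt norm $O(N\Delta^2\ln N)$. Hence $\mathbb E\,\mathrm{tr}|H|=O(N\Delta\sqrt{\ln N})$, and Markov's inequality gives (4).

For (5) we use the Wegner and Minami estimates [17]. Let the diagonal entries be independent with densities at most $\rho$, and let the other entries be fixed. Then, for $x\ne y$,

$$\mathbb E\,\mathrm{Im}\,G_{xx}\le\pi\rho,\qquad\mathbb E\det(\mathrm{Im}\,G)_{\{x,y\}}\le\pi^2\rho^2 ,$$

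where the subscript denotes a $2\times2$ principal submatrix. Take $z$ at height $\eta=|I|$ above the center of $I$, and put $M=1_T(\mathrm{Im}\,G)1_T$. Then $\mathrm{tr}(1_TP_I)\le2\eta\,\mathrm{tr}M$, and

$$(\mathrm{tr}M)^2=\mathrm{tr}M^2+\sum_{x\ne y}\det M_{\{x,y\}},\qquad \mathrm{tr}M^2\le\eta^{-1}\mathrm{tr}M .$$

Taking expectations proves (5).

## Appendix B: Matrix inversion for the power-law mixture

Here we prove Proposition 2(c). The value of $\eta$ in (11) may be taken to satisfy $L^{-1}\le\eta\le1$. The difference $H-H_L$ consists of the mean hopping between boxes, the fluctuating hopping between boxes, and $Z$.

### 1. Fluctuating part

Let $G$ be the resolvent of $H_L$. Decompose the energy axis dyadically around $\mathrm{Re}\,z$, between the scales $\eta$ and $1$. Equation (5) and Minkowski's inequality give

$$\mathbb E|G|_{xx}\le C\ln N,\qquad\mathbb E\left[\mathrm{tr}(1_B|G|)\right]^2\le CL^2\ln^2N .$$

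Different blocks of $H_L$ are independent, and both random parts of $H-H_L$ are independent of $H_L$. For $1/2<\tilde a<1$,

$$\sum_{x\in B,\ y\notin B}|x-y|^{-2\tilde a}\le CL^{1-\theta},\qquad t^2L^2\le L^{1-\theta}.$$

Summing (9) over the $O(N/L)$ boxes gives $\mathbb E\|Y\|_2^2\le CNL^{-\theta}\ln^2N$.

### 2. Mean part

The mean hopping between boxes is close to a matrix of low rank, by a multipole expansion [18]. Cut each box $B$ into $O(\ln N)$ intervals, each with diameter at most its distance from the complement of $B$. For $x$ in such an interval, with center $x_0$, and for $y\notin B$,

$$|x-y|^{-a_0}=|x_0-y|^{-a_0}\left(1+\frac{x-x_0}{x_0-y}\right)^{-a_0},\qquad\left|\frac{x-x_0}{x_0-y}\right|\le\frac13 .$$

Truncating the binomial series after $C\ln N$ terms leaves an error of at most $N^{-3}$. Each retained term has rank one on the interval.

The mean hopping between boxes is thus a matrix of rank $O(NL^{-1}\ln^2N)$ plus one of Hilbert–Schmidt norm at most $N^{-2}$. By the resolvent identity, the latter changes $\eta G$ by at most $1/N$ in that norm.

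Since $\theta<1$, Lemma 1 now bounds the expectation of each term of the sum in (11) by $CNL^{-\theta}\ln^2N$. ∎

## Appendix C: Eigenstates of the constrained power-law mixture

Let $1/2<\tilde a<1$ and $\lambda_*=\min[1,(1-\beta)/\theta]$. We prove $D_-(\beta)\ge\lambda_*-o(1)$, which completes Theorem 1.

### 1. Reduction to one step in scale

We add up entropy over length scales, as is done for fractal measures [19]. Let $L(\lambda)$ be the largest power of two not exceeding $N^\lambda$. The partitions into boxes of these sizes are nested. Let $S_\lambda(\psi)$ be the entropy of the weights $\|1_B\psi\|^2$ for boxes of size $L(\lambda)$, so that $0\le S_\lambda\le S$.

**Proposition 6.** *Let $0<\lambda\le\lambda_*$, and let $\delta>0$ be sufficiently small in terms of $\theta$ and $\lambda$. For the eigenstates of $H+V$ with $\mathrm{rank}\,V\le N^\beta$,*

$$\frac1{N\ln N}\sum_n\left[S_{\theta\lambda}(\psi_n)-S_\lambda(\psi_n)\right]\ge(1-\theta)\lambda-3\delta-o(1).\tag{C1}$$

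Summing (C1) over $\lambda=\lambda_*,\theta\lambda_*,\dots,\theta^{p-1}\lambda_*$ gives $D\ge(1-\theta^p)\lambda_*-3p\delta-o(1)$. Letting $\delta\to0$ and then $p\to\infty$ gives the required bound.

### 2. Proof of Proposition 6

We use three nested partitions: *regions* of size $L_+=L(\lambda)$, *boxes* of size $L=L(\lambda-\delta)$, and *cells* of size $\ell=L(\theta\lambda)$. The symbols $A$, $Z$ and $t$ refer to the splitting (6) for boxes. The spectral projections of $H_L$ are denoted by $\Pi_J$. Set

$$\kappa=\frac{\theta\delta}5,\quad\eta=N^{-\theta\lambda+\kappa},\quad w=\eta N^{5\kappa},\quad k=L\eta N^{-\kappa},\quad m=\frac{L_+}\ell N^{-3\delta}.$$

For small $\delta$, both $k$ and $m$ grow as positive powers of $N$, and

$$t^2L\asymp\eta N^{4\kappa},\qquad m\asymp kN^{-2\delta},\qquad \ell w\ge1 .$$

We show that the part of a typical eigenstate in one region cannot concentrate on $m$ cells. These cells contain too many sites for Lemma 3. However, they support few states of $H_L$ at the relevant energy, and those states do not depend on $Z$.

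*Step 1: restriction to a region nearly preserves energy.* Since $\theta\lambda\le1-\beta$, Proposition 2 shows that

$$d_\eta(H,H+V),\qquad d_\eta(H,H_{L_+}),\qquad d_w(H+V,H_L)$$

are all $o(1)$. Let $P_j$, $P'_j$ and $P_j^+$ be the projections of $H$, $H+V$ and $H_{L_+}$ onto windows of width $\eta$. Choose a shift for which

$$\sum_j\left(\|P_j-P'_j\|_2^2+\|P_j-P^+_j\|_2^2\right)=o(N).$$

For a region $\mathcal R$, put $v_{n,\mathcal R}=1_{\mathcal R}\psi_n$. As $P_j^+$ commutes with $1_{\mathcal R}$,

$$(1-P_j)v_{n,\mathcal R}=(1-P_j)P_j^+1_{\mathcal R}\psi_n+(1-P_j)1_{\mathcal R}(1-P_j^+)\psi_n .$$

Sum the squared norms over all regions and all $\psi_n$ in window $j$. The result is at most $2\|(1-P_j)P_j^+\|_2^2+2\|(1-P_j^+)P'_j\|_2^2$, whose sum over $j$ is $o(N)$.

For windows of width $w$ and the matrix $H_L$, the corresponding estimate is immediate, because $\Pi_J$ commutes with $1_{\mathcal R}$. Enlarging the windows, we obtain $\eta$-intervals $I(n)$ and $w$-intervals $J(n)$ with

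$$\sum_{n,\mathcal R}\left(\|(1-P_{I(n)})v_{n,\mathcal R}\|^2+\|(1-\Pi_{J(n)})v_{n,\mathcal R}\|^2\right)=o(N).\tag{C2}$$

The same bound holds for the unrestricted vectors $\psi_n$, without the sum over regions.

*Step 2: exceptional boxes and cells carry little weight.* Call a box *poor* for $I$ if $\mathrm{tr}(1_BP_I)<k$. The sum of these traces over all poor pairs $(B,I)$ is

$$O\!\left(\frac NL\cdot\frac R\eta\cdot k\right)=O(N^{1-\kappa}R).$$

Call a cell $c$ *heavy* for $J$ if $\mathrm{tr}(1_c\Pi_J)>N^\kappa\ell w$. By the second bound in (5), the expected sum of these traces over all heavy pairs is

$$O\!\left(\frac N\ell\cdot\frac Rw\cdot\frac{(\ell w)^2}{N^\kappa\ell w}\right)=O(N^{1-\kappa}R).$$

Apply (14) to $H$ and to $H_L$. The weight of $\psi_n$ on boxes poor for $I(n)$, or on cells heavy for $J(n)$, sums over $n$ to $o(N)$.

*Step 3: a bound for every choice of $m$ cells.* Condition on $A$. Let $T$ be a union of at most $m$ cells, none heavy for $J$. Let $\mathcal U$ be the spectral subspace of $1_T\Pi_J1_T$ for eigenvalues above $N^{-\kappa}$. It is determined by $A$, $T$ and $J$. It is supported in $T$ and splits over boxes. Moreover,

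$$\|(1_T-P_{\mathcal U})\Pi_J\|^2\le N^{-\kappa},\qquad\dim\mathcal U\le m\ell wN^{2\kappa}\asymp kN^{8\kappa-2\delta}\le kN^{-2\delta/5}.$$

So Lemma 3 applies whenever $\mathcal U\ne0$. There are at most $(N+1)^mN^3=e^{o(k)}$ triples $(T,I,J)$. With probability tending to one, every such triple for which $T$ avoids the boxes poor for $I$ therefore satisfies

$$\|P_{\mathcal U}P_I\|^2\le\frac{C\eta^2}{t^2k}\le CN^{-3\kappa}.$$

Writing $1_T=P_{\mathcal U}+(1_T-P_{\mathcal U})$, we get for these triples and every vector $v$

$$\|1_Tv\|\le CN^{-\kappa/2}\|v\|+\|(1-P_I)v\|+\|(1-\Pi_J)v\|.\tag{C3}$$

*Step 4: entropy.* Call a cell $c\subset\mathcal R$ a *peak* of $\psi_n$ if $\|1_c\psi_n\|^2>\|v_{n,\mathcal R}\|^2/m$. Each region has fewer than $m$ peaks. Let $T$ consist of its peaks that are neither heavy for $J(n)$ nor inside a box poor for $I(n)$.

Apply (C3) to $v_{n,\mathcal R}$, square, and sum over $n$ and $\mathcal R$. By (C2) and Step 2, all peaks together carry weight $o(N)$.

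Finally,

$$S_{\theta\lambda}(\psi_n)-S_\lambda(\psi_n)=\sum_{\mathcal R}\sum_{c\subset\mathcal R}\|1_c\psi_n\|^2\ln\frac{\|v_{n,\mathcal R}\|^2}{\|1_c\psi_n\|^2}.$$

Every term is nonnegative, and the logarithm is at least $\ln m$ unless $c$ is a peak. Since $\ln m=[(1-\theta)\lambda-3\delta]\ln N+O(1)$, this proves (C1). ∎
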